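# Redescending M-estimators and the exact minimax risk under unimodal contamination

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider estimation of the common center of $n$ independent observations with symmetric unimodal errors. An unknown subset of $m$ errors have distributions in a given convex class with bounded variances. For normal errors, published results give the minimax risk up to logarithmic factors. Under regularity conditions on the class, we determine the minimax mean squared error over all estimators up to a factor $1+o(1)$ in three ranges: $\log n\ll m\ll n^{1/4}$, $n^{1/4}\ll m\ll n$, and $m/n\to\alpha\in(0,1)$. In the second range the risk is $\frac13(n\,\mathrm{VS}^2/m^4)^{1/3}$, where VS is the maximin variance sensitivity of Shevlyakov, Morgenthaler and Shurygin. For the class with bounded variance, it is attained by Smith's redescending score plus a vanishing multiple of the sign function. We also solve Huber's minimax problem for the normal distribution with symmetric unimodal contamination, at every contamination level. The minimax score is never monotone: it follows Shurygin's conditionally optimal score down to a positive plateau. The estimators use $m$ and the class.

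AMS Subject Classification: 62G35, 62C20

Keywords: redescending M-estimators; minimax risk; variance sensitivity; heterogeneous observations

## 1 Introduction

Let $X_i=\theta+Z_i$, $i=1,\dots,n$, be independent observations of a location parameter $\theta$. When the errors have a common symmetric distribution $F$, an M-estimator with odd score $\psi$ has asymptotic variance
$$V(\psi,F)=\int\psi^2\,dF\Big/\Big(\int\psi'\,dF\Big)^2 .$$
Huber (1964) minimized the maximum of $V$ over the contaminated normal distributions and obtained a monotone score. The simulations of Andrews *et al.* (1972), on the other hand, favored scores that return towards zero.

Shevlyakov, Morgenthaler and Shurygin (2008) asked whether this shape can be derived without prescribing a rejection point. Following Shurygin (1994), they replaced $V$ by the *variance sensitivity*
$$\mathrm{VS}(\psi,F)=\int\psi^2\,dx\Big/\Big(\int\psi'\,dF\Big)^2 .$$
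For a density $f$, its minimum $1/\int f'^2$ is attained at $\psi=-f'$. Maximizing this minimum over densities with bounded variance led them to Smith's score $x(r^2-x^2)_+$. However, VS is a formal derivative of $V$, and its finiteness already excludes monotone scores. It remained to be seen whether these estimators are optimal for an ordinary loss, in competition with all estimators.

Our starting point is that Huber's least favorable contamination vanishes near the center and has two humps. The contaminations of Tukey (1960) are wider normal distributions, and so are unimodal. We retain this property. Let $\mathcal U$ be the class of distributions symmetric and unimodal about zero, and $\mathcal N\subset\mathcal U$ the class of centered normal scale mixtures. Fix $\mathcal H=\mathcal U$ or $\mathcal H=\mathcal N$, and a class $\mathcal F\subset\mathcal H$. We assume that

> every $Z_i$ has a distribution in $\mathcal H$, and at least $m$ of these distributions belong to $\mathcal F$.

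These $m$ observations are the *signals*, and their indices are unknown. Let $R(n,m)$ be the infimum, over all estimators $T$, of the supremum of $E(T-\theta)^2$ over $\theta$ and the error distributions. Put
$$\omega=\frac{m^2}{\sqrt n},\qquad J=\min_{f\in\mathcal F}\int f'^2,\qquad Q=\min_{f\in\mathcal F}\int f^2 .$$
Thus $1/J$ is the maximin variance sensitivity of $\mathcal F$. Under the conditions of Section 2.1, we prove that
$$
R(n,m)\sim
\begin{cases}
(\log\omega)^2/(Q\omega)^2, & \log n\ll m\ll n^{1/4},\\[2pt]
\frac13\,(J\omega)^{-2/3}, & n^{1/4}\ll m\ll n,\\[2pt]
1/(nI_\alpha), & m/n\to\alpha\in(0,1).
\end{cases}\tag{1}
$$
Here $I_\alpha$ is the infimum of the Fisher information $I(\alpha F+(1-\alpha)H)$ over $F\in\mathcal F$ and $H\in\mathcal H$.

The middle line has a simple explanation. Suppose the contamination puts $\Lambda$ observations per unit length near $\theta$. The median then has precision $4\Lambda^2/n$, and the least sensitive redescender has precision $m^2J/\Lambda$. The minimum of their sum over $\Lambda$ is $3(J\omega)^{2/3}$. The proof must also handle contaminations that are not locally flat, and it must choose among the many roots of a redescending equation.

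The normal case of the model, with $m$ variances at most one, is the subset-of-signals problem of Liang and Yuan (2020). It goes back to Chierichetti *et al.* (2014); see also Devroye *et al.* (2023) and, for unimodal errors, Pensia *et al.* (2022). Liang and Yuan proved lower bounds of orders $\omega^{-1}$ and $\omega^{-1/3}$ for the absolute error. Compton and Valiant (2024) matched them up to logarithmic factors by playing local counts against the median. Han *et al.* (2026) obtained these rates, again up to logarithms, by a profile likelihood. Both procedures adapt to $m$, while ours do not.

Two ideas come from this literature: searching for a cluster near the median, and assigning the signals at random in lower bounds. Least informative mixtures were studied by Bickel and Collins (1983). Collins and Wiens (1985) treated arbitrary symmetric contamination of a central density that need not be strongly unimodal.

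The paper is arranged as follows. Section 2 gives the conditions of regularity and constructs the preliminary estimators. Section 3 proves (1), identifies the optimal scores for two classes, and solves Huber's problem for unimodal contamination. Section 4 contains concluding remarks.

## 2 Kernels and Preliminary Estimators

### 2.1 Conditions of regularity

The members of $\mathcal U$ are the mixtures of uniform distributions on $[-y,y]$, $y\ge0$. Hence their densities are at most $1/(2|x|)$ at $x\neq 0$, and among intervals of a given length the centered one has the largest mass. The class $\mathcal U$ is closed under convolution (Dharmadhikari and Joag-Dev, 1988, Chapter 1).

We assume throughout:

($\mathcal F$1) $\mathcal F$ is convex and weakly closed, and its variances are uniformly bounded.

($\mathcal F$2) The minimum $J$ is attained at a density $f_J$ with finite Fisher information.

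In particular, $\mathcal F$ is weakly compact. By Plancherel's theorem and Fatou's lemma, $Q$ is attained at some density $f_Q$. Unimodality and the bound on the variances give $f(x)\le C|x|^{-3}$ on $\mathcal F$. Consequently
$$\int(1+x^2)f_Q^2<\infty,\qquad \int(1+x^2)f_J'^2<\infty .\tag{2}$$

Write $\|w\|=\sum_{j\in\mathbb Z}\sup_{[j,j+1]}|w|$. We use kernels $k$ satisfying the first or both of the following conditions.

(K1) $k$ is a Lipschitz density in $\mathcal U$ with $\|k\|+\|k'\|<\infty$.

(K2) The score $\psi=-k'$ is Lipschitz, $\psi'$ is continuous except at finitely many nonzero points, $\|\psi'\|<\infty$, and $\inf_{\mathcal F}\int\psi'\,dF>0$.

Define
$$a_0=\inf_{\mathcal F}\int k\,dF,\qquad b_0=\int k^2,\qquad q=b_0/a_0^2,$$
$$a_1=\inf_{\mathcal F}\int\psi'\,dF,\qquad b_1=\int\psi^2,\qquad v=b_1/a_1^2 .$$
Compactness gives $a_0>0$. Note that $v=\sup_{\mathcal F}\mathrm{VS}(\psi,F)$. Also put
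$$\Delta(t)=\inf_{\mathcal F}\int\{k(x)-k(x-t)\}\,dF(x),\qquad t>0 .$$
This function is nondecreasing and tends to $a_0$ as $t\to\infty$.

Under (K2), the map $t\mapsto\int\psi'(t-x)\,dF(x)$ is continuous at zero uniformly over $\mathcal U$. Indeed, small neighborhoods of the exceptional points have uniformly small mass, and $\psi'$ is uniformly continuous outside them. Therefore
$$\inf_{\mathcal F}\int\psi(t-x)\,dF(x)\ge(a_1-o(1))\,t\qquad\text{as }t\downarrow0,\tag{3}$$
and $\Delta(t)>0$ for every $t>0$.

### 2.2 Two variational problems

**Lemma 1.** *For every $\eta>0$ there is a kernel satisfying (K1) with $q\le1/Q+\eta$. There is also a kernel satisfying (K1) and (K2) with $v\le1/J+\eta$.*

PROOF. Write $\widehat F$ for the characteristic function of $F$. Let $F_\epsilon$ minimize the weakly continuous functional
$$\frac1{2\pi}\int t^2e^{-\epsilon t^2}\widehat F(t)^2\,dt$$
over $\mathcal F$, and let $J_\epsilon$ be the minimum. Compactness and Fatou's lemma give $J_\epsilon\to J$ as $\epsilon\downarrow0$.

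Let $k$ be the density of $F_\epsilon*N(0,2\epsilon)$. It is smooth and unimodal, and all its derivatives have finite norm $\|\cdot\|$. Differentiating the functional along segments of $\mathcal F$ gives
$$\int\psi'\,dF=\frac1{2\pi}\int t^2e^{-\epsilon t^2}\widehat F_\epsilon\widehat F\,dt\ge J_\epsilon\qquad(F\in\mathcal F).$$
Plancherel's theorem gives $b_1\le J_\epsilon$, so $v\le1/J_\epsilon$. The same argument without the factor $t^2$ proves the first assertion. ∎

### 2.3 A guarded median

In the rest of Section 2, we assume $m/\log n\to\infty$ and fix a kernel satisfying (K1). Our estimators are translation equivariant, with ties resolved by the leftmost choice, so we take $\theta=0$. Positive constants $c,C$ may depend on $\mathcal F$, $k$ and other quantities held fixed. All constants and $o(1)$ terms are uniform over the error distributions.

Let $G$ be the sum of the $n$ error distributions and $g$ its density off zero. Put $\Gamma(u)=G([-u,u])/2$ for $u>0$, and $\Gamma(0)=0$. The ratio $\Gamma(u)/u$ is nonincreasing and dominates $g(u)$. Define
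$$N(u)=\sum_ik(X_i-u),\qquad \mu(u)=EN(u),\qquad \Lambda=\mu(0),$$
$$s=\frac m{\sqrt\Lambda},\qquad W=\frac{\sqrt n}\Lambda=\frac{s^2}\omega .$$
Each summand of $\mu$ is even and nonincreasing in $|u|$. Hence
$$\Lambda\ge a_0m,\qquad \Lambda-\mu(u)\ge m\Delta(t)\quad(|u|\ge t),\qquad |u|\,\mu(u)\le\Gamma(|u|).\tag{4}$$
The last inequality follows from $2|u|\mu(u)\le(k*G)([-|u|,|u|])\le G([-|u|,|u|])$.

Since $k$ is bounded below near zero, $\Gamma(1/2)\le C\Lambda$. Thus, for every $w$ and $u$,
$$\int|w(x-u)|\,dG(x)\le2\Gamma(1/2)\|w\|\le C\Lambda\|w\| .\tag{5}$$

The contamination may be arbitrarily far away, so even very rare failures matter for squared error. To control them, let $Y$ be the left endpoint of a shortest interval containing 11 observations. Set
$$\mathcal I=[Y-n^5,\,Y+n^5],\qquad \delta_n=(\log n/m)^{1/4}.$$

**Lemma 2.** *There is an event $\mathcal E$ on which $0\in\mathcal I$ and $\sup_{\mathcal I}|N-\mu|\le\delta_n\Lambda$, and such that $E[T^2;\mathcal E^c]=O(n^{-4})$ for every estimator $T$ lying within distance one of $\mathcal I$.*

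PROOF. Let $t\ge16$ and fix 22 signals. By Chebyshev's inequality, at least 11 of them lie in $[-\sqrt t,\sqrt t]$, except with probability $Ct^{-12}$. If this happens and $|Y|>t$, then some $X_i$ with $|X_i|>t$ has ten other observations within distance $2\sqrt t$. Given $X_i$, each other observation falls there with probability at most $4/\sqrt t$. Therefore
$$P(|Y|>t)\le Cn^{11}t^{-5},\qquad E[Y^2;|Y|>n^5]=O(n^{-4}).$$

Let $\mathcal E$ be the event that $|Y|\le n^5$ and $|N-\mu|\le\delta_n\Lambda$ on $[-2n^5,2n^5]$. The function $N-\mu$ is $Cn$-Lipschitz, and $\operatorname{Var}N(u)\le C\Lambda$ by (5). Bernstein's inequality on a grid of mesh $1/n$ shows that the second requirement fails with probability at most
$$Cn^6\exp(-c\sqrt{m\log n})=O(n^{-14}).$$
The bound $|T|\le|Y|+n^5+1$ finishes the proof. ∎

Let $M$ be the sample median projected onto $\mathcal I$. Let $\hat u$ maximize $N$ on $\mathcal I$, and put $\widehat N=N(\hat u)$. The *guarded median* is
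$$T_0=\begin{cases}M,&N(M)\ge(1-4\delta_n)\widehat N,\\ \hat u,&\text{otherwise.}\end{cases}$$

**Lemma 3.** *We have $E[T_0^2;\mathcal E]\le(1+o(1))W^2/4$. For large $n$ and all $x>0$, $P(\mathcal E,\,|T_0|>xW)\le2e^{-x^2}$.*

PROOF. On $\mathcal E$ we have $|\widehat N-\Lambda|\le\delta_n\Lambda$ and $\mu(\hat u)\ge(1-2\delta_n)\Lambda$. In the first case of the definition, $\mu(M)\ge(1-6\delta_n)\Lambda$. In the second case, $\mu(M)<\mu(\hat u)$, and therefore $|\hat u|<|M|$. In both cases (4) yields
$$|T_0|\le\frac{\Gamma(|M_0|)}{(1-6\delta_n)\Lambda},\tag{6}$$
where $M_0$ is the unprojected median.

For $0<y<n/2$, put $u_y=\inf\{u>0:\Gamma(u)>y\}$. If $M_0>0$ and $\Gamma(M_0)>y$, then $M_0>u_y$, so at most $n/2$ observations lie in $(-\infty,u_y]$. This count is a sum of independent indicators, with mean at least $n/2+y$ and variance at most $n/4$. Hoeffding's inequality and symmetry give
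$$P(\Gamma(|M_0|)>y)\le2e^{-2y^2/n}.$$

For $y=x\sqrt n/2$ with $x$ fixed, this probability is also at most $2\Phi(-x)+o(1)$, where $\Phi$ is the standard normal distribution function. To see this, use the Berry–Esseen theorem if the variance of the count exceeds $\sqrt n$, and Chebyshev's inequality otherwise. Dominated convergence gives $E\Gamma(|M_0|)^2\le(1+o(1))n/4$. Both assertions now follow from (6). ∎

### 2.4 Selection of the root

Put $\Pi(t,\ell)=P\big(\max_{t\le|u|\le\ell}N(u)\ge N(0)\big)$, with value zero if $\ell<t$.

**Lemma 4.** *(a) If $t$ is fixed and $\Delta(t)>0$, then $\Pi(t,\ell)\le C(1+\ell)e^{-cs^2}$.*

*(b) For every $\eta>0$ there are $t$ and $K$ such that $\Delta(t)>0$ and, whenever $\Lambda\ge Km$,*
$$\Pi(t,\ell)\le e^{-cs^2}+C(1+\ell)\exp\{-(1-\eta)s^2/(2q)\}.$$

PROOF. For almost every $u$, the derivative $(N-\mu)'(u)$ is a sum of independent, centered, bounded variables with total variance at most $C\Lambda$. Hence
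$$E\exp\{z|(N-\mu)'(u)|\}\le2e^{Cz^2\Lambda},\qquad0\le z\le1.$$
By Jensen's inequality, the same bound holds for $E\exp(zO/\gamma)$, where $O$ is the oscillation of $N-\mu$ on an interval of length $\gamma$. Take $z=a_0m/\Lambda$. For any fixed $\epsilon>0$, a sufficiently small fixed $\gamma$ then gives
$$P(O>\epsilon\Delta(t)m)\le2e^{-s^2/q}.$$

Cover $\{t\le|u|\le\ell\}$ by $C(1+\ell)$ such intervals, with endpoints $u_j$ satisfying $|u_j|\ge t$. By (4), the event defining $\Pi$ implies one of the following:

- $N(0)-\Lambda\le-\epsilon\Delta(t)m$;
- one of the oscillations exceeds $\epsilon\Delta(t)m$;
- $(N-\mu)(u_j)\ge(1-2\epsilon)\Delta(t)m$ for some $j$.

By Bernstein's inequality, the first event has probability at most $e^{-cs^2}$. For each $j$, the third has probability at most
$$\exp\Big\{-\frac{(1-2\epsilon)^2\Delta(t)^2m^2}{2\operatorname{Var}N(u_j)+2k(0)^2m}\Big\}.\tag{7}$$
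Since $\operatorname{Var}N(u_j)\le C\Lambda$ and $m\le C\Lambda$, this proves (a).

For (b), let $|u|\ge t$. On $|x|\le t/2$ we have $k(x-u)^2\le k(t/2)k(x)$. On $|x|>t/2$ we have $g(x)\le\Lambda/\int_{-t/2}^{t/2}k$. Thus
$$\operatorname{Var}N(u)\le\Lambda\Big\{k(t/2)+b_0\Big/\int_{-t/2}^{t/2}k\Big\}.$$
As $t\to\infty$, the expression in braces tends to $b_0$ and $\Delta(t)\to a_0$. Taking $\epsilon$ small and $t,K$ large in (7) proves (b). ∎

Define $T_1$ as the maximizer of $N$ over
$$\{u\in\mathcal I:\ |u-T_0|\le m\sqrt n\,\widehat N^{-3/2}\}.$$
On $\mathcal E$, the radius of this window is $(1+o(1))sW$. If also $|T_0|\le sW/2$, the window contains zero and lies in $[-2sW,2sW]$. Lemma 3 and the Cauchy–Schwarz inequality therefore give, for $t>0$,
$$P(\mathcal E,\,|T_1|\ge t)\le2e^{-s^2/4}+\Pi(t,2sW),\tag{8}$$
$$E[T_1^2;\,\mathcal E,\,|T_1|\ge t]\le C(1+s)^2W^2\,P(\mathcal E,\,|T_1|\ge t)^{1/2}.\tag{9}$$

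Let $\chi$ be a bounded odd score, continuous except possibly for a jump at zero, with primitive $\rho$. For $0<\tau\le1/4$, the *local M-estimator* $\hat\theta$ minimizes $\sum_i\rho(t-X_i)$ over $|t-T_1|\le\tau$. Write
$$S(t)=\sum_i\chi(t-X_i),\qquad \Xi=\sup_{|t|\le2\tau}|S(t)-ES(t)| .$$

**Lemma 5.** *Let $\omega\to\infty$, and let $\tau$ be fixed with $\Delta(\tau)>0$. If $B>0$ and $ES(t)\ge Bt$ for $0<t\le2\tau$, then*
$$E\hat\theta^2\le E\Xi^2/B^2+O(\omega^{-1}).$$

PROOF. Suppose $|T_1|<\tau$. The interval of minimization then contains zero and lies in $[-2\tau,2\tau]$. If $\hat\theta>0$, the left derivative of the criterion at $\hat\theta$ is nonpositive, so $0\ge S(\hat\theta-)\ge B\hat\theta-\Xi$. The case $\hat\theta<0$ is symmetric. Thus $|\hat\theta|\le\Xi/B$.

If $|T_1|\ge\tau$, then $|\hat\theta|\le2|T_1|$. By Lemma 2, it remains to bound (9) with $t=\tau$.

Suppose first that $s\ge\omega^{1/4}$. Since $W\le s^2$, inequality (8) and Lemma 4(a) bound (9) by $Ce^{-cs^2}=O(\omega^{-1})$.

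Suppose next that $s<\omega^{1/4}$. Then $W\le\omega^{-1/2}$ and $sW\le\omega^{-1/4}$. For large $n$, on $\mathcal E$, the inequality $|T_1|\ge\tau$ forces $|T_0|>\tau/2$. By Lemma 3 this has probability at most $2e^{-\tau^2\omega/4}$, which again suffices. ∎

## 3 Minimax Risk

### 3.1 Preliminaries

We use the van Trees inequality in the following form (Gill and Levit, 1995). Let the observations be i.i.d. with density $p(x-\theta)$, and let $\theta$ have density $A^{-1}\cos^2(\pi\theta/2A)$ on $[-A,A]$. Then every estimator has Bayes risk at least
$$\{nI(p)+\pi^2/A^2\}^{-1}.\tag{10}$$

Suppose $p=\beta f+(1-\beta)h$, where $f\in\mathcal F$, $h\in\mathcal H$, and $\beta\ge(1+\delta)m/n$ for a fixed $\delta>0$. A sample from $p$ can be generated by first choosing the signals at random. There are at least $m$ of them except with probability $e^{-cm}$, and in that case the conditional error distributions belong to our model. Truncating the estimator to $[-1,1]$ and applying (10) with $A=1$ gives
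$$R(n,m)\ge\{nI(p)+\pi^2\}^{-1}-4e^{-cm}.\tag{11}$$

When $m/n\to0$, the nearly least favorable contamination will be
$$h(x)=(1-\delta)\lambda e^{-2\lambda|x|}+\frac{\delta\lambda}{\pi(1+\lambda^2x^2)},\qquad0<\lambda\le1 .\tag{12}$$
The Laplace and Cauchy distributions are normal scale mixtures, so $h\in\mathcal N$. Moreover,
$$|h'|\le2\lambda h,\qquad I(h)\le4\lambda^2,\qquad \lambda/h(x)\le\pi(1+\lambda^2x^2)/\delta .\tag{13}$$

### 3.2 The risk determined by the variance sensitivity

**Theorem 1.** *Assume ($\mathcal F$1) and ($\mathcal F$2). If $m/n\to0$ and $\omega\to\infty$, then*
$$R(n,m)\sim\tfrac13(J\omega)^{-2/3}.$$
*Moreover, let $k$ be any kernel satisfying (K1) and (K2), and put*
$$\chi(x)=\psi(x)+\kappa\operatorname{sign}(x),\qquad \kappa=\tfrac12(a_1b_1m/n)^{1/3}.\tag{14}$$
*If $\tau\to0$ sufficiently slowly, the local M-estimator with score $\chi$ has maximal risk at most*
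$$\big(\tfrac13+o(1)\big)\Big\{\omega^{-1}\sup_{F\in\mathcal F}\mathrm{VS}(\psi,F)\Big\}^{2/3}.$$

PROOF. *Upper bound.* Fix $\tau$ and put $\Lambda_0=\Gamma(2\tau)/(2\tau)$. The constants $C$ in this part do not depend on $\tau$. We have
$$g(x)\le\Lambda_0\quad(|x|>2\tau),\qquad G([-2\tau,2\tau])=4\tau\Lambda_0,\qquad 2\Gamma(1/2)\le\Lambda_0 .$$

For $t>0$, each term $E\psi(t-Z_i)$ is nonnegative by unimodality. Also $E\sum_i\operatorname{sign}(t-X_i)=2\Gamma(t)$. Hence (3) gives, for $0<t\le2\tau$,
$$ES(t)\ge(1-\epsilon_\tau)B_0t,\qquad B_0=2\kappa\Lambda_0+a_1m,$$
where $\epsilon_\tau\to0$ as $\tau\to0$.

By symmetry, $ES(0)=0$. Using (5) and $|\psi(x)|\le C|x|$, we obtain
$$ES(0)^2\le\kappa^2n+2\kappa\int|\psi|\,dG+\int\psi^2\,dG\le\kappa^2n+(b_1+C\kappa+C\tau^3)\Lambda_0 .$$

We next bound the centered increments $S(t)-S(0)-ES(t)$ for $|t|\le2\tau$. The contribution of $\psi$ is at most
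$$\int_{-2\tau}^{2\tau}|(N-\mu)''(u)|\,du .$$
By (5), this has $L^2$ norm at most $C\tau\sqrt{\Lambda_0}$.

The contribution of the sign function involves only the observations in $[-2\tau,2\tau]$. Symmetrize, and order these observations by distance from zero on each side. Doob's inequality for the resulting partial sums bounds the $L^2$ norm of the supremum by $C\kappa\sqrt{\tau\Lambda_0}$. Since $\kappa\to0$, it follows that
$$E\Xi^2\le(1+C\tau+o(1))(\kappa^2n+b_1\Lambda_0).$$

The choice of $\kappa$ gives $\kappa^2n+b_1\Lambda_0=b_1B_0/(2\kappa)-3\kappa^2n$. For $y>0$ we have $(xB_0-y)/B_0^2\le x^2/(4y)$. Therefore, whatever the value of $\Lambda_0$,
$$\frac{\kappa^2n+b_1\Lambda_0}{B_0^2}\le\frac{b_1^2}{48\kappa^4n}=\frac13\Big(\frac v\omega\Big)^{2/3}.$$
Apply Lemma 5, and let first $n\to\infty$ and then $\tau\to0$. This proves the second assertion. Lemma 1 now gives the upper bound on $R(n,m)$.

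*Lower bound.* Let $\alpha=m/n$, $\beta=(1+\delta)\alpha$ and $\lambda=(\alpha^2J/8)^{1/3}$. Take $p=\beta f_J+(1-\beta)h$, with $h$ from (12). By (13),
$$(1-\beta)I(p)\le\beta^2\int f_J'^2/h+8\beta\lambda f_J(0)+4\lambda^2 .$$
By (2), (13) and dominated convergence, $\limsup\lambda\int f_J'^2/h\le J/(1-\delta)$. Since $\beta\lambda=o(\lambda^2)$ and $\alpha^2J/\lambda=8\lambda^2$,
$$nI(p)\le(1+O(\delta)+o(1))\,12n\lambda^2=(1+O(\delta)+o(1))\,3(J\omega)^{2/3}.$$
Apply (11) and let $\delta\to0$. ∎

### 3.3 The risk with few signals

Below $m=n^{1/4}$, the least favorable contamination hides the signals altogether. The risk is then set by the smallest background level that can do so.

**Theorem 2.** *Assume ($\mathcal F$1) and ($\mathcal F$2). If $m/\log n\to\infty$ and $\omega\to0$, then, with $L=\log(1/\omega)$,*
$$R(n,m)\sim L^2/(Q\omega)^2 .$$
*Moreover, let $k$ be any kernel satisfying (K1), and put $\Lambda_*=m^2/(2qL)$. Let $T=T_0$ if $\widehat N\ge(1-\eta)\Lambda_*$, and $T=T_1$ otherwise. If $\eta\to0$ sufficiently slowly, $T$ has maximal risk at most $(1+o(1))q^2L^2/\omega^2$.*

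PROOF. *Upper bound.* Fix a small $\eta>0$. For large $n$, on $\mathcal E$, the estimator $T_0$ is chosen only if $\Lambda\ge(1-2\eta)\Lambda_*$. By Lemma 3, its contribution to the risk is at most
$$\frac{(1+o(1))\,n}{4(1-2\eta)^2\Lambda_*^2}=\frac{(1+o(1))\,q^2L^2}{(1-2\eta)^2\omega^2}.$$

The estimator $T_1$ is chosen only if $\Lambda\le(1-\eta/2)\Lambda_*$, that is, only if
$$L\le(1-\eta/2)s^2/(2q).$$
Recall that $W=s^2e^L$. Take $t$ and $K$ from Lemma 4(b), applied with $\eta/4$. If $\Lambda\ge Km$, then
$$\Pi(t,2sW)\le e^{-cs^2}+Cs^3e^{-\eta s^2/(8q)}.$$
If $\Lambda<Km$, then $s^2>m/K$. Hence $L\le\log n=o(s^2)$, and Lemma 4(a) applies.

In both cases, (8) is at most $Ce^{-cs^2}$. By (9),
$$E[T_1^2;\mathcal E]\le t^2+C\omega^{-2}s^6e^{-cs^2}=O(\omega^{-2}).$$
This is negligible because $L\to\infty$. Lemmas 2 and 1 complete the upper bound.

*Lower bound.* Let $f=f_Q$ and $\beta=(1+\delta)m/n$. Take $h$ from (12), with
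$$n\lambda=\frac{(1+\delta)^3}{1-\delta}\,\frac{m^2Q}{2L}.$$
Put $w=1/(\lambda\sqrt n)$, which is of order $L/\omega$. Consider the points
$$u_j=jL^2,\qquad1\le j\le\nu=\lfloor w/L^3\rfloor .$$
Then $\log\nu\sim L$, $u_j\le w/L$ and $\lambda u_\nu\to0$. Write
$$f_j=f(\cdot-u_j),\qquad p_j=(1-\beta)h+\beta f_j .$$
Let $\mathcal L_j$ be the likelihood ratio of a sample of size $n$ from $p_j$ with respect to one from $h$. We show that $\nu^{-1}\sum_j\mathcal L_j\to1$ in $L^1$ under $h$. The method is the truncated second moment, familiar from signal detection (Ingster and Suslina, 2003).

Put $y=p_j/h-1\ge-\beta$. By (2), (13) and dominated convergence, uniformly in $j$,
$$n\int y^2h\le n\beta^2\int f_j^2/h\le(1+o(1))\frac{2L}{1+\delta}.$$
For $y\ge-\beta$ we have
$$(1+y)\log(1+y)-y\le\frac{y^2}{2(1-\beta)},\qquad(1+y)\log^2(1+y)\le y^2 .$$
Thus, under $p_j$, the variable $\log\mathcal L_j$ has mean at most $(1+o(1))L/(1+\delta)$ and variance $O(L)$. Put
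$$z=\frac{L}{1+\delta/2},\qquad \widetilde{\mathcal L}_j=\mathcal L_j1\{\log\mathcal L_j\le z\}.$$
Chebyshev's inequality gives $E_h\widetilde{\mathcal L}_j\to1$ uniformly in $j$. Also $E_h\widetilde{\mathcal L}_j^2\le e^z=o(\nu)$.

Now let $i\ne j$ and $d=u_j-u_i$, so that $|d|\ge L^2$. By (13),
$$\lambda\int f_if_j/h\le C\int(1+x^2)f(x)f(x-d)\,dx\le C/|d| .$$
For the last step, split the integral at $|x|=|d|/2$ and use $f(x)\le C|x|^{-3}$ and the finite variance of $f$. Since $n\beta^2/\lambda=O(L)$,
$$E_h\mathcal L_i\mathcal L_j\le\exp\Big(n\beta^2\int f_if_j/h\Big)\le e^{C/L}\to1 .$$
It follows that $\nu^{-1}\sum\widetilde{\mathcal L}_j\to1$ in $L^2$. The part removed by truncation is nonnegative and has mean tending to zero. This proves the convergence in $L^1$.

Let $p=(1-\beta)h+\beta f$. The densities $p_j$ and $p(\cdot-u_j)$ differ only by a shift of $h$. Hence
$$n\int\Big(\sqrt{p_j}-\sqrt{p(\cdot-u_j)}\Big)^2\le nu_j^2I(h)/4\le L^{-2}.$$
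So a sample from $h$ is within total variation $o(1)$ of a sample from $p(\cdot-u_j)$ with $j$ chosen uniformly at random. This remains true after any common translation.

Fix $A$ and truncate an arbitrary estimator to $[-(A+1)w,(A+1)w]$. For $|\theta|\le Aw$, its loss is $O(w^2)$. The shifts $u_j$ are $o(w)$, and the probability of fewer than $m$ signals tends to zero. Therefore its risk under $h(\cdot-\theta)$ is at most the maximal risk of the original estimator in our model, plus $o(w^2)$.

By (10) and (13), the average of this risk over $\theta$ is at least $w^2/(4+\pi^2/A^2)$. Finally,
$$w^2/4=(1+O(\delta))L^2/(Q\omega)^2 .$$
Let $A\to\infty$ and $\delta\to0$. ∎

### 3.4 The risk with a fixed proportion of signals

**Theorem 3.** *Assume ($\mathcal F$1) and ($\mathcal F$2). If $m/n\to\alpha\in(0,1)$, then $nR(n,m)\to1/I_\alpha$.*

PROOF. For the lower bound, apply (11) to
$$(1-\delta)\{\alpha F+(1-\alpha)H\}+\delta f_J ,$$
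where $F$ and $H$ nearly attain $I_\alpha$. This mixture has signal proportion greater than $\alpha$. Use the convexity of the Fisher information, and let $\delta\to0$.

For the upper bound, let $\mathcal P$ consist of the measures $\alpha F+(1-\alpha)tH$ with $F\in\mathcal F$, $H\in\mathcal H$ and $0\le t\le1$. This set is convex and vaguely compact, as is seen by allowing the mixing scale of $H$ to take the value $\infty$. The minimum of $I$ over $\mathcal P$ is $I_\alpha$. Indeed, missing mass can be supplied by a wide Laplace distribution, which adds arbitrarily little information. In particular, $0<I_\alpha<\infty$.

By Huber (1981, Section 4.4),
$$I(P)=\sup_{\chi\in C_c^\infty}\int(2\chi'-\chi^2)\,dP ,$$
and odd $\chi$ suffice when $P$ is symmetric. The integral is continuous and affine in $P$, and concave in $\chi$. By the minimax theorem of Fan (1953), for each $\eta>0$ there is an odd $\chi\in C_c^\infty$ for which the integral is at least $I_\alpha-\eta$ throughout $\mathcal P$.

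The measure $G/n$ is within total variation $o(1)$ of $\mathcal P$. Put $A=\int\chi^2dG/n$ and $B=\int\chi'dG/n$. For large $n$, we have $2B-A\ge I_\alpha-2\eta$. For small $\eta$, it follows that $B$ is bounded away from zero and $A/B^2\le1/(I_\alpha-2\eta)$.

Smoothness of $\chi$ gives
$$ES(t)\ge n(B-C\tau)t\quad(0<t\le2\tau),\qquad (E\Xi^2)^{1/2}\le\sqrt n\,(\sqrt A+C\tau).$$
Apply Lemma 5 with any kernel satisfying (K1) and (K2), noting that $\omega^{-1}=O(n^{-3/2})$. Then let $\tau\to0$ and $\eta\to0$. ∎

**Corollary.** *Under the same conditions, $I_\alpha\sim3(\alpha^2J)^{2/3}$ as $\alpha\to0$. Every nonzero, odd, nondecreasing score $\chi$ satisfies*
$$\sup_{H\in\mathcal H}V\big(\chi,\alpha f_J+(1-\alpha)H\big)\ge\frac{1-\alpha}{4\alpha^2f_J(0)^2}.$$
*Thus the minimax efficiency of monotone M-estimators is $O(\alpha^{2/3})$.*

PROOF. Given $\alpha_j\to0$, choose $n_j$ so large that the approximation of Theorem 3 holds with relative error $o(1)$ and $\omega\to\infty$. Theorem 1 along this sequence gives the first assertion.

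For the second, take $H=N(0,\sigma^2)$ and put $A_H=\int\chi^2dH$. We may assume that $\int\chi^2f_J$ and $A_H$ are finite. We have $\int\chi'dH\le\sqrt{A_H}/\sigma$. Also $B_f=\int\chi'f_J$ is finite and at most $2\chi(\infty)f_J(0)$. Hence
$$V^{-1/2}\le\frac{\alpha B_f}{\sqrt{(1-\alpha)A_H}}+\frac1\sigma .$$
As $\sigma\to\infty$, $A_H\to\chi(\infty)^2$, which may be infinite. The bound follows. ∎

### 3.5 Optimal redescending scores

Let $\varphi$ denote the standard normal density.

**Example 1.** Let $\mathcal H=\mathcal U$, and let $\mathcal F$ consist of the members of $\mathcal U$ with variance at most one. Put
$$f_Q(x)=\frac{3}{20\sqrt5}(5-x^2)_+,\qquad f_J(x)=\frac{15}{16\cdot7^{5/2}}(7-x^2)_+^2 .$$
These are the extremal densities of Hodges and Lehmann (1956) and of Shevlyakov *et al.* (2008), respectively. Both have variance one, and $f_J$ has finite Fisher information. The pointwise inequalities
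$$f_Q(x)\ge\frac{3(5-x^2)}{20\sqrt5},\qquad -f_J''(x)\ge\frac{15(7-3x^2)}{4\cdot7^{5/2}}$$
are equalities inside the respective supports. Hence, for all $F\in\mathcal F$,
$$\int f_Q\,dF\ge\int f_Q^2=\frac3{5\sqrt5},\qquad -\int f_J''\,dF\ge\int f_J'^2=\frac{15}{7^{5/2}}.$$
By the Cauchy–Schwarz inequality these two values are $Q$ and $J$. The kernels $f_Q$ and $f_J$ therefore attain $q=1/Q$ and $v=1/J$.

In Theorem 1, the score $\psi=-f_J'$ is proportional to Smith's score $x(7-x^2)_+$. In Theorem 2, maximizing $N$ with kernel $f_Q$ gives Huber's skipped mean with rejection point $\sqrt5$.

**Example 2.** Let $\mathcal H=\mathcal N$, and let $\mathcal F$ consist of the mixtures of $N(0,\sigma^2)$ with $0\le\sigma\le1$. The risk is linear in each error distribution, so $R(n,m)$ is the minimax risk of the normal subset-of-signals problem. For $\sigma\le1$,
$$\int\varphi\,dN(0,\sigma^2)=\frac{(1+\sigma^2)^{-1/2}}{\sqrt{2\pi}}\ge\frac1{2\sqrt\pi},\qquad -\int\varphi''\,dN(0,\sigma^2)=\frac{(1+\sigma^2)^{-3/2}}{\sqrt{2\pi}}\ge\frac1{4\sqrt\pi},$$
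with equality at $\sigma=1$. As before, these values are $Q$ and $J$, and the kernel $\varphi$ is optimal in both theorems. Its score $x\varphi(x)$ is the exponentially weighted score of Meshalkin (1971).

| Model | $\log n\ll m\ll n^{1/4}$ | $n^{1/4}\ll m\ll n$ |
|---|---|---|
| Example 1 | $\dfrac{125}{36}\,\dfrac n{m^4}\log^2\dfrac n{m^4}$ | $\dfrac13\Big(\dfrac{7^5\,n}{225\,m^4}\Big)^{1/3}$ |
| Example 2 | $\pi\,\dfrac n{m^4}\log^2\dfrac n{m^4}$ | $\dfrac13\Big(\dfrac{16\pi n}{m^4}\Big)^{1/3}$ |

Table 1: *The minimax mean squared error, up to a factor $1+o(1)$.*

We finally take $\mathcal F=\{\varphi\}$ and $\mathcal H=\mathcal U$, which is Huber's problem with unimodal contamination. For $\lambda>0$, let
$$\psi_\lambda(x)=\frac{x\varphi(x)}{\varphi(x)+\lambda}.$$
This is the conditionally optimal score of Shevlyakov *et al.* (2008, equation (16)). It was introduced to maximize efficiency under a bound on the variance sensitivity.

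**Theorem 4.** *For each $\lambda>0$, the score $\psi_\lambda$ has a unique maximum point $x_0>0$, and there is a unique $r>x_0$ such that*
$$\int_0^r\psi_\lambda^2\,dx=2\kappa+r\kappa^2,\qquad\kappa=\psi_\lambda(r).\tag{15}$$
*Define*
$$p^*(x)=\begin{cases}\alpha(\varphi(x)+\lambda),&|x|\le r,\\ \alpha(\varphi(r)+\lambda)e^{-\kappa(|x|-r)},&|x|>r,\end{cases}\qquad
\psi^*(x)=\begin{cases}\psi_\lambda(x),&|x|\le r,\\ \kappa\operatorname{sign}(x),&|x|>r,\end{cases}$$
*where $\alpha=\alpha(\lambda)$ normalizes $p^*$. Then:*

1. *The range of $\alpha(\lambda)$ is $(0,1)$, and $p^*=\alpha\varphi+(1-\alpha)h^*$ with $h^*\in\mathcal U$.*

2. *For every $H\in\mathcal U$,*
$$V\big(\psi^*,\alpha\varphi+(1-\alpha)H\big)\le V(\psi^*,p^*)=1/I(p^*)=1/I_\alpha .$$
*Up to a constant factor and null sets, $\psi^*$ is the only minimax score. It is not monotone.*

3. *Let $m=\lfloor\alpha n-n^{2/3}\rfloor$, and let $T_n$ be any translation equivariant estimators with maximal risk $(1+o(1))R(n,m)$. For i.i.d. observations from $p^*(x-\theta)$,*
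$$T_n-\theta=\frac1{nI_\alpha}\sum_i\psi^*(X_i-\theta)+o_P(n^{-1/2}).$$

PROOF. Put $w=\varphi/(\varphi+\lambda)$. Then
$$\psi_\lambda'=w\{1-x^2(1-w)\}.$$
On $(0,\infty)$, $w$ decreases and $x^2(1-w)$ increases from zero to infinity. Thus $\psi_\lambda$ has a unique maximum point $x_0>1$, and $\psi_\lambda'$ decreases on $[0,x_0]$.

The difference between the two sides of (15) is negative at $r=x_0$ and has a positive limit at infinity. Its derivative is $-2\psi_\lambda'(r)\{1+r\psi_\lambda(r)\}$, which is positive for $r>x_0$. Hence the root exists, is unique, and depends continuously on $\lambda$.

*Part 1.* The function $p^*-\alpha\varphi$ is constant on $[0,r]$. The inequality $\psi_\lambda'(r)<0$ is equivalent to $r-1/r>\kappa$. Therefore, for $x>r$,
$$-p^{*\prime}(x)=\alpha r\varphi(r)e^{-\kappa(x-r)}\ge\alpha x\varphi(x).$$
So $p^*-\alpha\varphi$ decreases to zero. This proves $h^*\in\mathcal U$ and $0<\alpha<1$.

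The normalization is
$$1/\alpha=2\int_0^r\varphi+2\lambda r+2(\varphi(r)+\lambda)/\kappa ,$$
so $\alpha\to0$ as $\lambda\to\infty$. As $\lambda\to0$, both $r$ and the left side of (15) tend to infinity, and hence eventually $\kappa\ge1/r$. Since $\kappa\le r\varphi(r)/\lambda$, we obtain $\lambda\le r^2\varphi(r)$. The last two terms in the normalization then tend to zero, and $\alpha\to1$. Continuity gives the stated range.

*Part 2.* Put
$$D(y)=\int_0^y(\psi^{*2}-2\psi^{*\prime}-\kappa^2)\,dx .$$
The integrand is negative at zero, increasing on $[0,x_0]$, positive on $[x_0,r)$, and zero beyond $r$. By (15), $D(r)=0$. Hence $D\le0$ everywhere, and $D(y)=0$ for $y\ge r$.

Integrating over mixtures of uniform distributions, and using the sign of the integrand at zero for a possible atom, gives
$$\int(\psi^{*2}-2\psi^{*\prime})\,dH\le\kappa^2\qquad(H\in\mathcal U).$$
Equality holds for $h^*$, which mixes only uniform distributions with $y\ge r$.

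Since $\psi^*=-p^{*\prime}/p^*$, every $P=\alpha\varphi+(1-\alpha)H$ satisfies
$$I(P)\ge\frac1{V(\psi^*,P)}\ge\int(2\psi^{*\prime}-\psi^{*2})\,dP\ge I(p^*),$$
with equality throughout at $p^*$. By the equality case of the Cauchy–Schwarz inequality, only multiples of $\psi^*$ attain the variance $1/I(p^*)$ at $p^*$. Finally, $\psi^*$ strictly decreases on $(x_0,r)$.

*Part 3.* With probability tending to one, a sample from $p^*$ contains at least $m$ signals. By Theorem 3, $\sqrt n(T_n-\theta)$ is tight, and each of its limit distributions has second moment at most $1/I_\alpha$. Equivariance makes $T_n$ regular along every convergent subsequence.

We now use Hájek's convolution theorem (van der Vaart, 1998, Theorem 8.8 and Lemma 8.14). The limit distribution of a regular estimator is a convolution of $N(0,1/I(p^*))$ with another distribution. If the latter is the point mass at zero, the estimator is asymptotically linear in the likelihood score. The bound on the second moment forces this case along every such subsequence. ∎

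## 4 Concluding Remarks

The variance sensitivity has a direct meaning in terms of risk. For $n^{1/4}\ll m\ll n$, its maximin value determines the least possible mean squared error, among all estimators, under symmetric unimodal contamination. Neither a rejection point nor square integrability of the score is assumed.

The minimax scores in Theorem 1 and Theorem 4 descend to a positive plateau. In (14), the ratio of the plateau to the peak is of order $(m/n)^{1/3}$. The plateau extracts the information that unimodal contamination itself carries about the center. Under Huber's arbitrary symmetric contamination, the optimal score is the likelihood score cut off from above. For the normal distribution with unimodal contamination, it is the conditionally optimal redescender cut off from below in the tails.

We have not determined the exact risk when $m^4/n$ has a positive finite limit, or when $m=O(\log n)$. It also remains open whether the constants in (1) can be attained without knowledge of $m$ and of the scale of $\mathcal F$.
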